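# OVERSHOOTING IN STABLE DESYNCHRONIZED SYSTEMS. THE LIMIT OF COMPUTABLE A PRIORI BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear desynchronized systems are considered, in which one scalar coordinate at a time is updated in an arbitrary order. Kozyakin, Kuznetsov and Pokrovskii bounded the overshooting of such a system, when it is Lyapunov stable and quasi-controllable, by the reciprocal of its quasi-controllability measure. We show that in the worst case no algorithm improves this bound by more than a constant factor, even on systems whose true overshooting is bounded by an absolute constant. In every sufficiently large dimension we construct stable quasi-controllable systems with rational coefficients and an arbitrarily large a priori bound. Their overshooting is either bounded by an absolute constant or within an absolute constant factor of that bound, and it is undecidable which. Consequences are given for the duration of transients, for continuous bounds, and for the infinite-horizon quasi-controllability measure.

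## 1. INTRODUCTION

A designer who has proved a system stable still needs to know how far its state can move during a transient. The question is especially hard for desynchronized systems, where the order in which the components act is not under the designer's control.

Kozyakin, Kuznetsov and Pokrovskii [1] gave an answer that needs no analysis of long trajectories; detailed proofs for discrete systems are in [2]. For a stable quasi-controllable system, the peak is at most the reciprocal of a quantity determined by the first $N$ steps, where $N$ is the dimension. This estimate may exceed the true peak by a very large factor. It is natural to ask whether a more elaborate computation, using the stability of the system and all its coefficients, could remove the excess.

Several negative results are known for arbitrary finite families of matrices. Their stability has no semialgebraic criterion [3] and is undecidable [4], also in fixed dimension [5] and in continuous time [6]. These results concern the recognition of stability, which in our problem is given. For a single stable matrix, comparing the peak with a threshold is NP-hard [7].

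The closest earlier result is the theorem of Condon and Lipton [8] that the maximal acceptance probability of a probabilistic automaton cannot be approximated; see also [9, 10]. It already shows that a supremum over a bounded matrix semigroup may be inapproximable. It applies, however, to freely chosen matrices. A desynchronized system is defined by a single matrix, each coordinate has one update rule, and no order of updates can be forbidden.

The main result of this paper is that, even in this class and in a fixed large dimension, no algorithm distinguishes stable systems with bounded overshooting from stable systems that attain the bound of [1] up to an absolute constant factor. The proof constructs a stable system whose overshooting is, within constant factors and a prescribed range, the reciprocal of the minimum of a given polynomial over the nonnegative integers. The dimension comes from a universal Diophantine equation and is large. We make no claim about small dimensions.

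Two ideas are borrowed. The encoding of polynomials by matrix products is standard; see, e.g., [11]. The comparison of two exponentially small effects by unlimited repetition goes back to Freivalds and underlies [8]; see [10]. The main work here is to keep the ratio of these effects under control for every order of updates.

## 2. QUASI-CONTROLLABLE DESYNCHRONIZED SYSTEMS

The norm in $\mathbb R^N$ is $\|x\|=|x_1|+\dots+|x_N|$, and $e_1,\dots,e_N$ are the basis vectors. For an $N\times N$ matrix $A=(a_{ij})$, let $A_i$ be the matrix of the *update* $x_i\leftarrow\sum_j a_{ij}x_j$, which leaves the other coordinates unchanged. The *desynchronized system* generated by $A$ consists of all trajectories
$$x(t+1)\in\{A_1x(t),\dots,A_Nx(t)\}.$$
Let $\mathcal P_s$ be the set of products of at most $s$ matrices $A_i$, including the identity.

**Definition 2.1.** The *overshooting measure* and the *quasi-controllability measures* are
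$$\operatorname{ovm}(A)=\sup_s\max_{P\in\mathcal P_s}\|P\|,\qquad \operatorname{qcm}(A)=\sup_s\operatorname{qcm}_s(A),$$
$$\operatorname{qcm}_s(A)=\inf_{\|x\|=1}\sup\{\rho:\ \mathbf S(\rho)\subseteq\operatorname{absco}(\mathcal P_sx)\}.$$
Here $\mathbf S(\rho)$ is the ball of radius $\rho$ about the origin, and absco is the absolute convex hull. We call $A$ *stable* if $\operatorname{ovm}(A)<\infty$, and *quasi-controllable* if the $A_i$ have no common nonzero proper invariant subspace.

Clearly $\operatorname{qcm}_N(A)>0$ implies quasi-controllability. Put
$$\alpha=\frac1{2N}\min_{\|x\|=1}\|(A-I)x\|,\qquad \beta=\frac12\min\{|a_{ij}|:\ i\ne j,\ a_{ij}\neq0\}.$$

**Theorem 2.2** ([1, 2]). *If $A$ is stable and quasi-controllable, then*
$$\operatorname{ovm}(A)\le\frac1{\operatorname{qcm}(A)}\le\frac1{\operatorname{qcm}_N(A)}\le\frac1{\alpha\beta^{N-1}}.\tag{1}$$

For rational $A$ the last two quantities are computable, since they are defined by semialgebraic conditions.

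## 3. OVERSHOOTING

This section states the principal results and reduces them to the construction of systems with prescribed overshooting. The construction occupies Sections 4 and 5.

### 3.1. Theorems on computable bounds

**Theorem 3.1.** *There are an integer $N_0$ and positive rational constants $c,C,b_0$, with $c/b_0>C$, having the following property. For each integer $k\ge1$ and each rational $b\in(0,b_0]$ there is a computable sequence $A^{(1)},A^{(2)},\dots$ of rational matrices of order $N=N_0+k$, differing in one row only, such that:*

*(a) every $A^{(j)}$ is stable and quasi-controllable, has entries of modulus at most $2$, and satisfies*
$$\alpha\ge c/N,\qquad\beta=b/2,\qquad \operatorname{qcm}_N\ge c\,b^k;\tag{2}$$

*(b) for every $j$, either $\operatorname{ovm}(A^{(j)})\le C$ or $\operatorname{ovm}(A^{(j)})\ge c\,b^{-k}$;*

*(c) no algorithm decides from $j$ which alternative holds.*

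In the second alternative $\operatorname{ovm}\ge c^2/\operatorname{qcm}_N$, so the first two inequalities in (1) are sharp up to an absolute factor. The next theorem shows that a computable bound must also take this large value where it is not needed.

**Theorem 3.2.** *Let $k,b,N$ be as above. Suppose that an algorithm returns a rational number $\Omega(A)\ge\operatorname{ovm}(A)$ for every stable quasi-controllable rational matrix of order $N$. Then for infinitely many $j$ the matrix $A=A^{(j)}$ satisfies*
$$\operatorname{ovm}(A)\le C,\qquad \Omega(A)\ \ge\ \frac{c}{(2\beta)^{N-N_0}}\ \ge\ \frac{c^2}{\operatorname{qcm}_N(A)}.$$

*Proof.* Otherwise the comparison of $\Omega(A^{(j)})$ with $cb^{-k}$, corrected for finitely many $j$, would contradict (c). The last inequality follows from (2). ∎

The duration of a transient cannot be bounded effectively either.

**Theorem 3.3.** *Let $N>N_0$ and $0<\theta<1$. No algorithm finds, for every stable quasi-controllable rational $A$ of order $N$, a time $s$ such that $\max_{P\in\mathcal P_s}\|P\|\ge\theta\operatorname{ovm}(A)$.*

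*Proof.* Choose $b$ with $\theta cb^{-k}>C$. Comparing this finite maximum with $C$ would contradict (c). ∎

### 3.2. Systems with prescribed overshooting

Let $\mathbb Z_+$ denote the nonnegative integers.

**Theorem 3.4.** *For every $\nu\ge1$ there are $N_0,c,C,b_0>0$, depending only on $\nu$, with the following property. Let $k\ge1$, let $b\in(0,b_0]$ be rational, and let $\Phi$ be a rational polynomial in $\nu$ variables, of degree at most $\nu$, that is nonnegative on $\mathbb Z_+^\nu$. Then one can construct a rational matrix $A$ of order $N=N_0+k$, with entries of modulus at most $2$, which satisfies (2) and*
$$\frac c\mu\le\operatorname{ovm}(A)\le\frac C\mu,\qquad \mu=\min\Bigl\{1,\ b^k+\inf_{\mathbb Z_+^\nu}\Phi\Bigr\}.\tag{3}$$
*Only one row of $A$ depends on $\Phi$.*

*Proof of Theorem 3.1.* By the Davis–Putnam–Robinson–Matiyasevich theorem [12], there is an integer polynomial $\Psi(j,z)$ such that the set of $j$ for which $\Psi(j,z)=0$ is solvable in nonnegative integers $z$ is undecidable. Apply Theorem 3.4 to $\Phi=\Psi(j,\cdot)^2$, with one $\nu$ bounding the degree and the number of variables. Then $\mu=b^k$ if there is a solution, and $\mu=1$ otherwise. Finally, decrease $b_0$ so that $c/b_0>C$. ∎

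## 4. AN AMPLIFIER WITH A PRESCRIBED GAIN

Below we construct a desynchronized system with a scalar input $u$, called the *amplifier*. Its worst-case gain is governed by a rational polynomial $F$ of degree at most $\nu$ that is positive on $\mathbb Z_+^\nu$.

The constants in $O(\cdot)$ depend only on $\nu$. The rational parameter $\gamma>0$ is sufficiently small in terms of $\nu$ alone, and $\varepsilon=\gamma^3$.

### 4.1. Polynomials as matrix products

Let $\pi(z)\in\mathbb R^l$ list the monomials of degree at most $\nu$ in $z\in\mathbb R^\nu$. There are integer matrices $\Lambda_a$ with $\Lambda_a\pi(z)=\pi(z+e_a)$ for $1\le a\le\nu$. Write $\mathbb R^m=\mathbb R^2\oplus\mathbb R^{l+1}\oplus\mathbb R^{l+1}$, and for $\xi=((\theta_1,\theta_2),(y,\theta),(y',\theta'))$ set
$$\begin{aligned}
K_0\xi&=(0,(\theta_1\pi(0),\theta_2),0),\\
K_a\xi&=(0,(\Lambda_ay,\theta),0)\qquad(1\le a\le\nu),\\
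K_{\nu+1}\xi&=(0,0,(y,\theta)).
\end{aligned}$$
Let $g_1,g_2$ be the basis vectors of the first summand. Write $F(z)=\langle F,\pi(z)\rangle$ and define
$$f\xi=\lambda(\theta'-\langle F,y'\rangle).$$
Here $\lambda>0$ is any rational number so small that all coefficients of $f$ have modulus at most $1$.

A word $a_1\dots a_j$ is a *code of $z$* if $a_1=0$, $a_j=\nu+1$, the other letters lie in $\{1,\dots,\nu\}$, and each such letter $a$ occurs $z_a$ times. Directly from the definitions,
$$fK_{a_j}\cdots K_{a_1}(Hg_1+vg_2)=\begin{cases}\lambda\,(v-F(z)H)&\text{for a code of }z,\\ 0&\text{for a word that is not a code.}\end{cases}\tag{4}$$

### 4.2. The update rules

The amplifier has a *hub* $x_o$, a *latch* $x_s$, and $n$ further coordinates called *gates*. The gates are:

- single gates $d,\ +,\ -,\ q,\ Q$, and $p_a,P_a$ for $0\le a\le\nu+1$;
- *layers* $Z$, $V$, and $U_a$ for $0\le a\le\nu+1$, each consisting of $m$ ordered pairs of gates.

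For a layer $L$, let $[L]\in\mathbb R^m$ be the vector of differences within its pairs. Put
$$D=x_+-x_-,\qquad W=\sum_a[U_a].$$

Let $\prec$ be the strict partial order on the gates generated by
$$d\prec\{+,-\}\prec Z,\qquad Z\prec q\prec V\prec Q,\qquad Z\prec p_a\prec U_a\prec P_a .$$
For $i\ne d$ put $\kappa_{ij}=1$ if $i\prec j$, put $\kappa_{++}=\kappa_{--}=2$, and put $\kappa_{ij}=0$ otherwise. Let $\kappa_{dd}=0$. For $j\ne d$ choose $\kappa_{dj}\ge1$ so that $\sum_i\kappa_{ij}=n$.

With $i,j$ ranging over the gates, the update rules are
$$\begin{aligned}
x_o&\leftarrow-\frac1n\sum_jx_j+\gamma\sum_{j\ne d}x_j,\\
x_i&\leftarrow x_o-\gamma\sum_j\kappa_{ij}x_j+\gamma^2R_i+\varepsilon S_i,\\
x_s&\leftarrow u-D.
\end{aligned}\tag{5}$$
Here
$$R_q=-R_Q=\sum_ax_{P_a},\qquad R_{p_a}=-R_{P_a}=x_Q,\qquad S_\pm=\mp x_s,\qquad S_d=-fW.$$
Each layer has a *signal* $\zeta\in\mathbb R^m$, and the two gates of its $j$-th pair have $S=\zeta_j/2$ and $S=-\zeta_j/2$. The signals are
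$$Z:\ x_og_1+Dg_2-W,\qquad V:\ [Z],\qquad U_a:\ K_a(\varepsilon[Z]-[V]).$$
All other $R_i$ and $S_i$ vanish. Only the rule for $d$ depends on $F$.

The terms have the following purposes. The hub and the gates form an oscillator. The terms of orders $\gamma$ and $\gamma^2$ reduce its amplitude whenever the gates are updated in an unintended order. The intended orders leave one choice for each letter $a$, namely whether $U_a$ acts before or after $V$. These choices spell words, which act on the amplitude through (4). The latch prevents the input from driving the oscillator directly.

**Lemma 4.1.** *(a) For every $z\in\mathbb Z_+^\nu$ there is a trajectory of (5), starting at zero and with inputs $u=\pm1$, on which $\sup\|x\|\ge\varepsilon/F(z)$.*

*(b) There is an integer $C_0\ge1$, depending only on $\nu$, such that if $F\ge\mu$ on $\mathbb Z_+^\nu$ and $0<\mu\le1$, then every trajectory with inputs $|u|\le\bar u$ satisfies*
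$$\sup\|x\|\le C_0\bigl(\|x(0)\|+\bar u/\mu\bigr).$$

The proof takes the rest of this section.

### 4.3. Regular rounds

A *round* is a stretch of a trajectory that begins with an update of the hub, updates every gate at least once, and does not update the hub again before its last gate update. Within a round a gate has the *status* old until its first update, and new afterwards. An update reads the values held just before it.

**Definition 4.2.** A round is *regular* if:

(i) whenever $\kappa_{ij}>0$, gate $j$ is old at the last update of $i$;

(ii) for each $a$, gate $P_a$ has the same status at the last updates of $q$ and $Q$, and gate $Q$ has the same status at the last updates of $p_a$ and $P_a$.

Condition (i) says that all updates of $i$ precede all updates of $j$ when $i\prec j$, and that each of the gates $\pm$ is updated once.

Consider consecutive rounds $t=1,2,\dots$ and alternating signs $\omega_t=-\omega_{t-1}$. A subscript $t$ denotes a value at the end of round $t$, and the subscript $0$ a value before round $1$. Let $\omega_th_t$ be the hub value produced at the start of round $t$. Put
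$$r_t=\omega_t\sum_ix_{i,t},\qquad w_t=\omega_tW_t,\qquad H_t=h_t+h_{t-1},$$
where the sum is over the gates. In a regular round, let $s_t^\pm$ be the latch values read by the gates $\pm$. Let $\sigma_{a,t}=1$ if $P_a$ is new at the last update of $q$, and $\sigma_{a,t}=0$ otherwise. Put $G_t=\sum_a\sigma_{a,t}K_a$.

**Lemma 4.3.** *In a regular round $t$,*
$$x_{\pm,t}=\omega_tr_{t-1}/n\mp(\gamma D_{t-1}+\varepsilon s_t^\pm),\tag{6}$$
$$r_t-r_{t-1}=\varepsilon fw_{t-1}+\varepsilon\omega_t(s_t^--s_t^+),\tag{7}$$
*and $w_t=0$ if $G_t=0$. If round $t-1$ is also regular, then*
$$w_t=\varepsilon^3G_t\bigl(H_tg_1+\omega_t(D_t-D_{t-1})g_2+w_{t-1}+w_{t-2}\bigr).\tag{8}$$

*Proof.* Suppose $\sigma_{a,t}=1$. The last updates of $p_a$ and $U_a$ precede the first update of $P_a$, which precedes the last update of $q$ and hence all updates of $V$ and $Q$. So $U_a$ reads the old $V$, and $p_a$ reads the old $Q$. By (ii), every update of $P_a$ also reads the old $Q$. Thus $P_a$ takes a single new value.

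Suppose $\sigma_{a,t}=0$. By (ii), all updates of $Q$ precede those of $P_a$. By (ii) again, $Q$ is new at the last update of $p_a$. Hence $U_a$ reads the final values of $V$.

In both cases every update of $Q$ reads the same value of $P_a$ as the last update of $q$ does. Therefore $Q$ also takes a single new value. It follows that the terms $R_i$, evaluated at the last updates, sum to zero.

By (i), the terms with $\kappa_{ij}$ read only old values, $d$ and $Z$ read the old $W$, $Z$ reads the final $D$, and $V,U_a$ read the final $[Z]$. So all gates of a layer read the same signal, and the $S_i$ cancel within each pair. Summing (5) over the gates and using $\sum_i\kappa_{ij}=n$ for $j\ne d$ gives (7). The rules for $\pm$ give (6). Differences within pairs give
$$\omega_t[Z]_t=\varepsilon(h_tg_1+\omega_tD_tg_2+w_{t-1}),\qquad [V]_t=\varepsilon[Z]_t,$$
$$[U_a]_t=\varepsilon\sigma_{a,t}K_a([V]_t-[V]_{t-1}),$$
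which imply the remaining assertions. ∎

### 4.4. The lower estimate of the gain

We prove Lemma 4.1(a). Let $\omega_t=(-1)^t$. In round $t$ update the hub, then the latch with $u=-\omega_t$, and then each gate once in an order extending $\prec$. Place each chain $p_a,U_a,P_a$ entirely before $q$ or entirely after $Q$. Such rounds are regular, and the $\sigma_{a,t}$ can be chosen freely. Take $G_t=0$ for odd $t$. For even $t$ take $G_t=K_a$, where $a$ runs periodically through a code of $z$, of length $j$ say.

Here $s_t^+=s_t^-=-\omega_t-D_{t-1}$, so (6) gives
$$\omega_tD_t=2\varepsilon+2(\gamma-\varepsilon)\,\omega_{t-1}D_{t-1}.$$
Hence $\omega_t(D_t-D_{t-1})\ge4\varepsilon$ for $t\ge2$.

We may suppose that $|x_o|\le\varepsilon/F(z)$ throughout, since otherwise we are done. Then $F(z)H_t\le2\varepsilon$. By (8) and (4), $fw_t\ge2\lambda\varepsilon^{3j+1}$ at the end of each copy of the code, and $fw_t=0$ at all other times. By (7), $r_t\to\infty$, so the assertion holds in this case too. ∎

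### 4.5. The upper estimate of the gain

We prove Lemma 4.1(b), assuming without loss of generality that $\bar u>0$. Take a finite trajectory. Let $M$ be the largest modulus of the hub on it, and $M'$ the largest modulus of a gate. By (5),
$$|x_s|\le\max\{\|x(0)\|,\ \bar u+2M'\},$$
$$M'\le\max\bigl\{\|x(0)\|,\ M+O(\gamma)(M+M'+\bar u+\|x(0)\|)\bigr\}.$$
It therefore suffices to refute the inequality
$$\|x(0)\|+\bar u/\mu\le\gamma^4M.\tag{9}$$

Assume (9). Then $M'\le(1+O(\gamma))M$ and $|x_s|\le3M$. Every gate update gives $x_i=x_o+O(\gamma)M$, and every hub update gives $x_o=-\frac1n\sum_i x_i+O(\gamma)M$. Consequently, at a hub update, for $\omega=\pm1$ and $\theta\ge0$,
$$\omega x_o\ge(1-\theta)M\ \Longrightarrow\ -\omega x_i\ge(1-n\theta-O(\gamma))M\ \text{ for all gates }i.\tag{10}$$

**Step 1. The approach to the maximum consists of rounds.** Put $\eta=1/(40n^2)$. Suppose that a hub update at time $\tau$ gives $-\omega x_o\ge(1-\eta)M$. By (10), every gate has been updated before $\tau$, and its last such update read a hub value with
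$$\omega x_o\ge(1-2n\eta)M.\tag{11}$$
The initial hub value does not satisfy (11). Let $\tau'$ be the last hub update before $\tau$ that does.

By (10), all gates satisfy $-\omega x_i\ge0.9M$ at time $\tau'$. So the last update of each gate before $\tau$ comes after $\tau'$. By the choice of $\tau'$, no other hub update lies between them. Thus $[\tau',\tau)$ is a round.

Start from an update at which $|x_o|=M$, and repeat this construction backwards as long as the hub modulus is at least $(1-\eta)M$. We obtain consecutive rounds $1,\dots,T$ with alternating signs $\omega_t$ and $h_t\ge(1-2n\eta)M$. Since $h_1<(1-\eta)M$,
$$r_T-r_0\ge n\eta M-O(\gamma)M\ge M/(80n).\tag{12}$$
In round $t$, the quantity $\omega_tx_i$ lies in $[-1.1M,-0.9M]$ for an old gate and in $[0.9M,1.1M]$ for a new one. Any two new values differ by $O(\gamma)M$.

**Step 2. Irregular rounds lose amplitude.** Let $x_j^{(i)}$ be the value of gate $j$ read at the last update of $i$ in round $t$. Summing (5) gives
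$$r_t-r_{t-1}=\gamma\sum_{i,j}\kappa_{ij}\,\omega_t\bigl(x_{j,t-1}-x_j^{(i)}\bigr)+\gamma^2\omega_t\sum_iR_i+O(\varepsilon)M.$$
All terms of the first sum are nonpositive. If (i) fails, one of them is at most $-1.8M$.

If (i) holds, the first sum vanishes. The expression $\omega_t\sum R_i$ then splits into $2(\nu+2)$ terms, each equal to $\omega_t$ times the difference between an earlier and a later reading of one gate. Each is at most $O(\gamma)M$. If (ii) fails, one is at most $-1.8M$. Hence
$$r_t-r_{t-1}\le-\gamma^2M\quad\text{in every irregular round.}\tag{13}$$

**Step 3. Large jumps of the latch lose amplitude.** Assign a *type* $\chi$ to each latch update in these rounds. If the gates $\pm$ have the same status, put $\chi=0$; the resulting value has $|x_s|\le M/2$. Otherwise put $\chi=-\omega_t$ if $+$ is the new gate and $\chi=\omega_t$ if $-$ is; the resulting value has $\chi x_s\ge3M/2$.

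Let $\varphi(s)=\max\{|s|,M\}$ and $E_t=r_t+\varepsilon\varphi(x_{s,t})$. Define the *loss* $L_t$ by
$$E_t-E_{t-1}=\varepsilon fw_{t-1}-L_t.\tag{14}$$
In an irregular round $L_t\ge\gamma^2M/2$, by (13).

In a regular round $\omega_t(s_t^--s_t^+)=-\sum\chi(s''-s')$, where the sum is over the latch updates $s'\to s''$ of that round. By (7), the contribution of such an update to $L_t$ is
$$\varepsilon(\varphi(s')-M)\ \text{ if }\chi=0,\qquad \varepsilon(\varphi(s')-\chi s')\ \text{ if }\chi=\pm1.$$
This contribution is nonnegative. It is at least $\varepsilon M/2$ if the preceding latch update had a different type.

Let $B$ be the number of irregular rounds and $J$ the number of changes of type. A round contains at most three changes, since the gates $\pm$ change status once each. Put
$$\Theta=M+\sum_{t=1}^T\bigl(L_t+\varepsilon|fw_{t-1}|\bigr).$$
Writing Var for the total variation of a finite sequence, we have proved
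$$L_t\ge0,\quad \operatorname{Var}E\le\Theta,\quad(1+B)M=O(\Theta/\gamma^2),\quad JM=O(\Theta/\varepsilon).\tag{15}$$

**Step 4. The latch transmits only the input and a summable error.** For a finite real sequence $\xi$ define the seminorm
$$|\xi|_*=\inf_{\xi'}\Bigl\{\frac\Theta{\bar u}\max|\xi-\xi'|+\operatorname{Var}\xi'\Bigr\}.$$
This is Peetre's $K$-functional for the supremum norm and the variation. We use four elementary properties.

1. $|\xi|_*\le\operatorname{Var}\xi$, and $|\xi|_*\le\Theta$ if $\max|\xi|\le\bar u$.
2. The seminorm does not increase under a nondecreasing change of index, with omissions and repetitions allowed, or under termwise application of a 1-Lipschitz function.
3. Inserting a term of size $O(M)$ into a sequence of such terms increases the seminorm by $O(M)$.
4. If $\max|\xi|=O(M)$ and $\chi_j\in\{0,\pm1\}$ changes at most $J$ times, then $|\chi\xi|_*\le|\xi|_*+O(JM)$. To see this, truncate $\xi'$ to $[\min\xi,\max\xi]$ and use $\chi\xi'$.

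Let $\mathbf s$ list chronologically the latch value before round $1$, all latch values produced in regular rounds, and the last value, if any, produced in each irregular round. The sequence $x_{s,t}$, and the sequences $s_t^\pm$ over regular rounds, arise from $\mathbf s$ by nondecreasing changes of index. In particular,
$$|r|_*\le\Theta+\varepsilon|\mathbf s|_*.\tag{16}$$

Put $r_{-1}=r_0$ and $\delta_t^\pm=x_{\pm,t}-\omega_tr_{t-1}/n$ for $0\le t\le T$, so that $D=\delta^+-\delta^-$. By (6),
$$|\delta^\pm|_*\le\gamma|D|_*+\varepsilon|\mathbf s|_*+O((1+B)M).$$
Together with (15) this gives
$$|D|_*\le|\delta^+|_*+|\delta^-|_*\le4\varepsilon|\mathbf s|_*+O(\Theta/\varepsilon).\tag{17}$$

A latch update of type $\chi$ in a regular round $t$ produces exactly
$$u+\chi\,\frac{r_{t-1}+r_{t-2}}n-\delta^+_{t'}+\delta^-_{t''}.$$
Here $t'$ equals $t$ if the gate $+$ is new and $t-1$ if it is old, and $t''$ is defined likewise for the gate $-$. The indices $t,t',t''$ are nondecreasing in time. This formula covers all but at most $B+1$ terms of $\mathbf s$. By (15)–(17),
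$$|\mathbf s|_*\le\Theta+\frac2n|r|_*+|\delta^+|_*+|\delta^-|_*+O(\Theta/\varepsilon)\le5\varepsilon|\mathbf s|_*+O(\Theta/\varepsilon).$$
Thus $|\mathbf s|_*$ and $|D|_*$ are $O(\Theta/\varepsilon)$. So there is a sequence $D'$ with $\max|D-D'|=O(\bar u/\varepsilon)$ and $\operatorname{Var}D'=O(\Theta/\varepsilon)$. By (9), $\bar u/\varepsilon\le\gamma\mu M$. For small $\gamma$ we obtain
$$\omega_t(D_t-D_{t-1})=v_t+v_t',\qquad|v_t|\le\mu M,\qquad\sum_t|v_t'|=O(\Theta/\varepsilon).\tag{18}$$

**Step 5. The amplitude cannot have risen.** For $0\le t\le T$ write
$$w_t=\varepsilon^3G_t\,(H_tg_1+v_tg_2+w_{t-1}+w_{t-2})+\xi_t.\tag{19}$$
If $t\ge2$ and rounds $t-1,t$ are regular, this is (8), with $\xi_t=\varepsilon^3v_t'G_tg_2$ and $H_t\ge M$. For the other $t$, of which there are at most $2B+2$, replace $G_t$ by $0$ and put $\xi_t=w_t=O(M)$. By (15) and (18),
$$\sum_t\|\xi_t\|=O(\Theta/\gamma^2).$$

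Split $w=w'+w''$, where $w'$ solves (19) with $\xi=0$ and $w''$ solves it with $H=v=0$. Since $\|\varepsilon^3G_t\|\le1/4$, we have $\sum\|w_t''\|\le2\sum\|\xi_t\|$.

Each $w_t'$ is a nonnegative combination of vectors $K_{a_j}\cdots K_{a_1}(H_\tau g_1+v_\tau g_2)$. Since $v_\tau\le\mu M\le F(z)H_\tau$ for every $z$, formula (4) gives $fw_t'\le0$. Therefore
$$\Pi:=\varepsilon\sum_{t=1}^T\max\{fw_{t-1},0\}=O(\varepsilon\Theta/\gamma^2)=O(\gamma)\Theta.$$

Summing (14) yields
$$E_T-E_0\le\Pi,\qquad\Theta=M+2\Pi-(E_T-E_0).$$
By (12), $E_T-E_0\ge M/(80n)-2\varepsilon M\ge M/(100n)$. Hence $\Theta\le M+O(\gamma)\Theta$, so $\Theta\le2M$. But then $M/(100n)\le\Pi=O(\gamma)M$, which is false for small $\gamma$. This refutes (9) and proves Lemma 4.1. ∎

## 5. CLOSING THE LOOP

We now prove Theorem 3.4. From here on $\gamma$ is fixed, and $c,C$ denote positive constants depending only on $\nu$, which may change from line to line. Assume $b_0\le1/(2C_0)$.

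Take the amplifier for
$$F=\Phi+2C_0b^k.$$
Make its input $u$ a coordinate, and add coordinates $u',y_1,\dots,y_{k-1}$ with the rules
$$u\leftarrow u'-u,\qquad u'\leftarrow u+b\,y_{k-1},\qquad y_j\leftarrow b\,y_{j-1},\tag{20}$$
where $y_0$ stands for $x_o$. The rules (5) and (20) define a rational matrix $A$ of order $N_0+k$, where $N_0=n+3$. Its entries have modulus at most $2$.

Only the row of $d$ depends on $\Phi$, and its nonzero entries have modulus at least $\gamma-\varepsilon$. So all nonzero entries of $A$, apart from the $k$ entries $b$ in (20), have modulus at least $c$. In particular $\beta=b/2$ if $b_0$ is small.

### 5.1. The overshooting measure

Put $\mu'=\min\{1,\inf F\}$. With $\mu$ as in (3), we have $\mu\le\mu'\le2C_0\mu$ and $\mu'\ge2C_0b^k$.

Consider a finite trajectory whose initial state has norm $1$, and let $X$ be the largest norm of its amplifier part. By induction $|y_j|\le\max\{1,b^jX\}$. An update of $u$ interchanges the numbers $u$ and $u'-u$. An update of $u'$ replaces the second of them by $by_{k-1}$. Hence both have modulus at most $\max\{1,b^kX\}$. Lemma 4.1(b) gives
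$$X\le C_0\Bigl(1+\frac{1+b^kX}{\mu'}\Bigr)\le\frac{2C_0}{\mu'}+\frac X2,$$
so $X\le4C_0/\mu'$. Also
$$|y_j|\le b^jX+\sum_{1\le i\le j}b^{j-i}|y_i(0)|,$$
whence $\sum_{j\ge1}|y_j|\le X+2$. Thus $\operatorname{ovm}(A)\le C/\mu$.

For the lower estimate, start with $u=1$ and all other coordinates zero, and never update $u'$. Each update of $u$ then changes its sign, so any sequence of inputs $\pm1$ can be supplied. Lemma 4.1(a) gives
$$\operatorname{ovm}(A)\ge\max\{1,\ \varepsilon/\inf F\}\ge c/\mu .$$
This proves (3).

### 5.2. The quasi-controllability measure

Let $A^\circ$ be obtained from $A$ by putting $\gamma=b=0$. The coordinates of $(I-A^\circ)x$ are
$$x_o+\frac1n\sum_i x_i,\quad x_i-x_o,\quad x_s-u+D,\quad 2u-u',\quad u'-u,\quad y_j.$$
They determine $x$, and $\|(I-A^\circ)^{-1}\|=O(1)$ uniformly in $k$. Since $\|A-A^\circ\|\le O(\gamma)+b$, for small $\gamma$ and $b_0$ we get
$$\|(A-I)x\|\ge c\|x\|.\tag{21}$$
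Hence $\alpha\ge c/N$. The same argument proves (21) for the amplifier block alone.

The rest refines the path argument of [2, Proposition 1.7]. Draw an arc $i\to j$ when $i\neq j$ and $a_{ji}\ne0$. This graph is strongly connected: the hub is joined to every gate in both directions, so is the latch to the gates $\pm$, and there is a path
$$o\to y_1\to\dots\to y_{k-1}\to u'\to u\to s.$$

For each pair $i,j$ choose a shortest path $i=i_0\to\dots\to i_l=j$. Let $\pi_{ij}$ be the product of the entries along it, with $\pi_{ii}=1$. Let $\|x\|=1$ and $\rho=(A-I)x$. Then $(A_i-I)x=\rho_ie_i$. A shortest path has no shortcuts, so for $l\ge1$
$$(A_{i_l}-I)A_{i_{l-1}}\cdots A_{i_1}(A_{i_0}-I)x=\rho_i\pi_{ij}e_j .$$
The left side is a signed sum of four vectors from $\mathcal P_Nx$. Therefore, for all $i,j$,
$$\tfrac14\rho_i\pi_{ij}e_j\in\operatorname{absco}(\mathcal P_Nx).\tag{22}$$

Each of these paths has at most $k$ arcs of weight $b$ and at most $N_0$ other arcs. For fixed $j$, the paths from $y_1,\dots,y_{k-1}$ contain pairwise different numbers of arcs of weight $b$. Summing a geometric series gives $\sum_i|\pi_{ij}|^{-1}\le Cb^{-k}$. By (21),
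$$\max_i|\rho_i\pi_{ij}|\ge\frac{\|\rho\|}{\sum_i|\pi_{ij}|^{-1}}\ge c\,b^k .$$
The unit ball is the absolute convex hull of the $e_j$, so (22) gives $\operatorname{qcm}_N(A)\ge cb^k$. This proves (2), and with it Theorem 3.4. ∎

## 6. ROBUSTNESS AND THE INFINITE HORIZON

Two further consequences of the construction are given below. The constants are those of Theorem 3.1, adjusted if necessary.

### 6.1. Continuous bounds

The measure $\operatorname{qcm}_N$ is continuous at quasi-controllable matrices [1, 2], so (1) also controls the overshooting of nearby stable systems. In this role too, the bound can be sharp up to a constant when the system itself has bounded overshooting.

**Theorem 6.1.** *For every $k\ge1$ and rational $b\in(0,b_0]$ there is a matrix $A^*$ of order $N=N_0+k$ that satisfies (2) and $\operatorname{ovm}(A^*)\le C$, and is a limit of stable quasi-controllable matrices with $\operatorname{ovm}\ge cb^{-k}$. Hence every upper semicontinuous majorant of $\operatorname{ovm}$ on the stable quasi-controllable matrices is at least $c^2/\operatorname{qcm}_N(A^*)$ at $A^*$.*

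*Proof.* The constants in (2) and (3) do not depend on $\lambda$. Let $\lambda\to0$. The matrices for $\Phi=0$ and for $\Phi=1$ tend to the same matrix $A^*$, in which $f=0$. The former have $\operatorname{ovm}\ge cb^{-k}$. The latter have $\operatorname{ovm}\le C$, and this inequality passes to the limit for each finite product. The proof of (2) applies also to $f=0$. ∎

### 6.2. The infinite-horizon measure

The sharpest bound in (1) uses $\operatorname{qcm}$ rather than $\operatorname{qcm}_N$. This quantity cannot be approximated within any constant factor.

**Theorem 6.2.** *For every rational $b\in(0,b_0]$ there is a computable sequence of stable quasi-controllable rational matrices of order $N_0+1$, each satisfying $\operatorname{qcm}\ge c$ or $\operatorname{qcm}\le Cb$, such that no algorithm decides which inequality holds.*

*Proof.* Take $A^{(j)}$ with $k=1$, and divide the coordinates $u,u'$ by $b$. This diagonal change of variables preserves stability and quasi-controllability. In the new variables two rules change:
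$$x_s\leftarrow bu-D,\qquad u'\leftarrow u+x_o.$$
Inequality (21) holds by the same proof, and (22) remains valid.

Suppose that $\Psi(j,z)=0$ has no solution. By (3), all trajectories starting at $e_u$ in the new variables have $|x_o|\le Cb$. Hence $\operatorname{qcm}\le Cb$.

Suppose that it has a solution $z$, so that $F(z)=2C_0b$. By Lemma 4.1(a), there is a product $P$ of updates such that $x'=Pe_u$ has $|u|=1$ and an amplifier part of norm at least $\varepsilon/(4C_0)$. By (21) for the amplifier block, if $b_0$ is small, some amplifier coordinate of $(A-I)x'$ has modulus at least $c$.

Shortest paths from amplifier coordinates avoid the only arc of weight $b$, because $o\to+\to s$ is shorter than $o\to u'\to u\to s$. So (22) gives $\mathbf S(c)\subseteq\operatorname{absco}(\mathcal P_Nx')$.

Now let $\|x\|=1$. By (21), some coordinate of $(A-I)x$ has modulus at least $c$. If it belongs to the amplifier, then (22) gives $\mathbf S(c)\subseteq\operatorname{absco}(\mathcal P_Nx)$ directly. If it is $u$ or $u'$, then (22) gives $ce_u\in\operatorname{absco}(\mathcal P_Nx)$, and we continue with $P$ and then $\mathcal P_N$. The horizon does not depend on $x$, so $\operatorname{qcm}\ge c$. ∎
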